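# Cooperative Games with Few Bonds: The Query Complexity of the Core on Supermodular Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The supermodular dependency graph of a cooperative game joins two players if one of them can raise the marginal contribution of the other. Igarashi, Izsak and Elkind used this graph to compute stable outcomes of simple games. We show that for arbitrary games, given by a value oracle, the complexity of the core is governed by the number $\beta$ of *bonds* of the graph, that is, cuts with both sides connected. Given a connected graph, $2\beta+1$ queries suffice to decide whether the core is non-empty and, if it is, to compute the nucleolus. For *every* connected graph on $n$ players, $\beta/(3n^2)-n$ queries are necessary, even for monotone superadditive games.

We then remove the assumption that the graph is given. If we know only that it has at most $b$ bonds and no $K_{2,t+1}$ minor, the same problems can be solved in time $b^{O(1)}n^{O(t)}$, although finding the graph may take exponentially many queries. An exponent linear in $t$ is necessary. In particular, these problems take polynomial time for supermodular degree at most two, and exponentially many queries for supermodular degree three.

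## 1 Introduction

A *cooperative game* $(N,v)$ assigns a value $v(S)$ to each coalition $S$ of a set $N$ of $n$ players. Its *core* consists of the divisions of $v(N)$ that give every coalition at least its value. The core is defined by exponentially many inequalities, so efficient algorithms must rely on some structure in the game.

Igarashi, Izsak and Elkind (2018) proposed to describe this structure by two graphs due to Feige and Izsak (2013). The *dependency graph* records which players can affect each other's marginal contributions. The *supermodular dependency graph* records only the positive effects. The second graph can be far sparser than the first, since players who compete with each other need not be adjacent in it.

Their algorithms for the second graph apply to simple games. For general games, they give a polynomial-time algorithm for the core when the *full* dependency graph has degree at most two. They also prove that a related separation problem is NP-hard at supermodular degree one, and that constructing dependency graphs takes exponentially many queries. The nucleolus is left for future work. Two basic questions remain. Which patterns of positive dependency make the core of a general game tractable? And can an algorithm benefit from a pattern that it is not told and cannot discover?

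**Our contribution.** We answer both questions in the value oracle model. We study four *core problems*: deciding non-emptiness, testing membership, and, when the core is non-empty, finding a core element and finding the nucleolus. Negative dependencies are unrestricted throughout.

We first determine the query complexity of these problems on each connected graph $G$, up to polynomial factors in $n$. It is the number $\beta(G)$ of partitions of $G$ into two connected parts. Hence, when the graph is given, a class of connected graphs admits a polynomial-time algorithm if and only if it has polynomially many such partitions. The lower bound is unconditional. It holds for randomized algorithms and for monotone superadditive games.

Our main algorithmic result needs only numerical information about the graph. Given a bound $b$ on $\beta(G)$ and an integer $t\ge2$ such that $G$ has no $K_{2,t+1}$ minor, we solve the core problems in time $b^{O(1)}n^{O(t)}$. One can always take $t=O(\log b)$. The algorithm finds a subgraph of $G$ that determines the core, even though other edges may stay hidden. We also show that the exponent must grow linearly with $t$. For graphs with at most $2n$ bonds, for example, $O(n)$ queries suffice if the graph is given, and the complexity is $n^{\Theta(\log n)}$ if it is not.

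| Setting | Time | Queries needed |
|---|---|---|
| Any connected graph $G$, given | $\mathrm{poly}(n,\beta(G))$ (Th. 2) | $\beta(G)/(3n^2)-n$ (Th. 3) |
| Only $b$ and $t$ given | $b^{O(1)}n^{O(t)}$ (Th. 4) | $\frac16\binom{n-1}{t}$ for $b=2^t+n$ (Th. 5) |
| Degree at most 2, or outerplanar; graph not given | polynomial (Cor. 2) | |
| Degree 3 and treewidth 2; graph given | | $2^{\Omega(n)}$ (Cor. 2) |

*Table 1: The core problems for general games. All restrictions concern the supermodular dependency graph. Results on the nucleolus assume a non-empty core.*

**Related work.** Several stability problems are tractable for succinctly represented games of bounded treewidth (Ieong and Shoham 2005; Greco et al. 2011). There the graph covers negative as well as positive dependencies. Our games may have a complete dependency graph and no succinct representation. In Myerson games (Myerson 1977), a graph restricts which coalitions can form, and stability questions can be hard even on trees (Chalkiadakis, Greco and Markakis 2016). Recent tractable classes defined through variants of convexity (Bando et al. 2026; Grabisch and Tiwary 2026) restrict the negative dependencies instead.

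Our upper bound for a given graph is a short argument with several precedents. For stars, the resulting description of the core is familiar from big boss games (Muto et al. 1988) and from auctions in which bidders are substitutes (Ausubel and Milgrom 2002). An induced subgraph game has a non-empty core exactly when it has no negative cut (Deng and Papadimitriou 1994), and checking such cut conditions on bonds alone is standard in multicommodity flow theory (Schrijver 2003, Ch. 70). The passage from the core to the nucleolus follows the theory of characterization sets (Huberman 1980; Granot, Granot and Zhu 1998; Reijnierse and Potters 1998). Closest to our use of it are the essential and dually essential coalitions of Solymosi and Sziklai (2016).

Our lower bounds use the standard device of hiding one altered value, as does the query bound of Igarashi et al. The difficulty is to do this on an arbitrary graph while preserving superadditivity. To our knowledge, neither a lower bound for every graph nor an algorithm for an unknown graph has been obtained for these problems before.

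## 2 Preliminaries

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, where $n=|N|\ge2$. It is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. It is *superadditive* if $v(S)+v(T)\le v(S\cup T)$ whenever $S\cap T=\emptyset$. A coalition is *proper* if it is neither $\emptyset$ nor $N$. We write $\mathbf 1_S$ for the indicator vector of $S$, $x(S)$ for $\sum_{i\in S}x_i$, and $y^+$ for $\max\{y,0\}$.

The *excess* of $S$ at $x\in\mathbb R^N$ is $e(x,S)=v(S)-x(S)$. An *imputation* is a vector with $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$. The *core* is the set of imputations at which no excess is positive. The *nucleolus* is the unique imputation that lexicographically minimizes the non-increasingly sorted vector of excesses of proper coalitions (Schmeidler 1969). It lies in the *least core*, the set of imputations that minimize the largest of these excesses. In particular, it lies in the core whenever the core is non-empty.

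For a set function $f$, distinct players $i,j$ and $S\subseteq N\setminus\{i,j\}$, let
$$\Delta_{ij}f(S)=f(S\cup\{i,j\})-f(S\cup\{i\})-f(S\cup\{j\})+f(S).$$
The *supermodular dependency graph* $G_f^+$ has vertex set $N$, and has an edge $ij$ if $\Delta_{ij}f(S)>0$ for some $S$. Its maximum degree is the *supermodular degree*. We say that $f$ *conforms* to a graph $G$ on $N$ if $G_f^+$ is a subgraph of $G$. We state our results for connected $G$. A disconnected graph can first be made connected by adding bridges.

All graphs are simple, and we identify components with their vertex sets. A *bond* of a connected graph $G$ is an unordered partition of its vertices into two non-empty connected sets, called its *sides*. We denote the number of bonds by $\beta(G)$.

**Lemma 1.** *Let $G$ be a connected graph on $N$.*

1. *If $S$ is proper and connected, then every component of $G[N\setminus S]$ is a side of a bond.*
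2. *Every connected minor of $G$ has at most $\beta(G)$ bonds.*
3. *If $G$ has a $K_{2,s}$ minor, then $\beta(G)\ge2^s$.*

*Proof.* For (1), each component is adjacent to $S$, so its complement is connected. For (2), the sides of a bond of the minor lift to disjoint connected sets in $G$. Extend them to a bond of $G$ by repeatedly giving an unassigned vertex to a set that contains one of its neighbors. The original bond can be read off from the result. For (3), place the two hubs of $K_{2,s}$ on opposite sides, distribute the other vertices arbitrarily, and apply (2). ∎

We use two published results on graphs. The bonds of a connected graph that separate two given vertices can be listed with polynomial delay (Tsukiyama et al. 1980). Consequently, in time $\mathrm{poly}(n,b)$ we can list all bonds or determine that there are more than $b$.

Also, for $s\ge2$, a graph with $k\ge1$ vertices and no $K_{2,s}$ minor has at most $(s+1)(k-1)/2$ edges (Chudnovsky, Reed and Seymour 2011). Thus a non-empty graph with no $K_{2,t+1}$ minor has a vertex of degree at most $t+1$.

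**Computational setting.** Algorithms access $v$ through value queries. The *core problems* are the following.

- **Non-emptiness:** decide whether the core is non-empty.
- **Membership:** decide whether a given vector is in the core.
- **Find:** given that the core is non-empty, output one of its elements.
- **Nucleolus:** given that the core is non-empty, output the nucleolus.

Numbers are rational, and running times omit a factor polynomial in their bit length. Our algorithms are deterministic. Our lower bounds count worst-case queries of randomized algorithms that succeed with probability at least $2/3$.

## 3 Bonds of Dependency Graphs

In this section, we show that the core is determined by the values of the sides of bonds. For disjoint coalitions $A,B$, define their *synergy* as
$$\sigma_v(A,B)=v(A\cup B)-v(A)-v(B).$$

**Lemma 2.** *Suppose that a set function $f$ conforms to $G$, that $A,B,C$ are pairwise disjoint, and that $G$ has no edge between $A$ and $B$. Then*
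$$f(A\cup B\cup C)+f(C)\le f(A\cup C)+f(B\cup C).$$
*Moreover, given any disjoint $A,B$ with $\sigma_v(A,B)>0$, we can find an edge of $G_v^+$ between them with $O(n^2)$ queries.*

*Proof.* Write $A=\{a_1,a_2,\dots\}$ and $B=\{b_1,b_2,\dots\}$. By telescoping, the left side minus the right side equals
$$\sum_{k,l}\Delta_{a_kb_l}f\bigl(C\cup\{a_1,\dots,a_{k-1}\}\cup\{b_1,\dots,b_{l-1}\}\bigr).$$
Under the first hypothesis no term is positive. For the second claim, take $f=v$ and $C=\emptyset$, and evaluate all the terms. ∎

The *mirror* of $v$ is the game $v^\circ(S)=v(N\setminus S)-v(N)$. We have $v^{\circ\circ}=v$ and
$$\Delta_{ij}v^\circ(S)=\Delta_{ij}v\bigl(N\setminus(S\cup\{i,j\})\bigr).$$
Hence $v$ and $v^\circ$ conform to the same graphs.

**Definition 1.** Let $\mathcal A$ be a family of coalitions closed under complementation. A coalition $S$ is *generated by $\mathcal A$ in $v$* if there are $A_1,\dots,A_r\in\mathcal A$, with $r\ge0$ and repetitions allowed, and an integer $\mu$ such that
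$$\mathbf 1_S=\sum_{j=1}^r\mathbf 1_{A_j}+\mu\mathbf 1_N
\qquad\text{and}\qquad
v(S)\le\sum_{j=1}^r v(A_j)+\mu v(N).\tag{1}$$
The family is *complete* for $v$ if it generates every coalition in $v$.

The members of $\mathcal A$, as well as $\emptyset$ and $N$, are always generated.

**Lemma 3.** *Fix such a family $\mathcal A$.*

1. *If disjoint coalitions $A,B$ are generated in $v$ and $\sigma_v(A,B)\le0$, then $A\cup B$ is generated in $v$.*
2. *A coalition $S$ is generated in $v$ if and only if $N\setminus S$ is generated in $v^\circ$.*

*Proof.* For the first claim, add the two representations. For the second, replace each $A_j$ in (1) by $N\setminus A_j$, and replace $\mu$ by $1-\mu-r$. The vectors now sum to $\mathbf 1_{N\setminus S}$. The corresponding values of $v^\circ$ sum to
$$\sum_jv(A_j)+(\mu-1)v(N)\ge v(S)-v(N)=v^\circ(N\setminus S).$$
The converse follows from $v^{\circ\circ}=v$. ∎

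The next lemma is the characterization-set argument in the form that we need.

**Lemma 4.** *Given a complete family $\mathcal A$, all core problems can be solved with $|\mathcal A|+1$ queries in time $\mathrm{poly}(n,|\mathcal A|)$.*

*Proof.* Query $N$ and the members of $\mathcal A$. If $y(N)=v(N)$, then (1) gives
$$e(y,S)\le\sum_j e(y,A_j).\tag{2}$$
The core is therefore defined by $y(N)=v(N)$ and the inequalities for $\mathcal A$. Linear programming solves the first three problems.

Suppose that the core is non-empty. Compute a core element $x$ that lexicographically minimizes the sorted excesses of the members of $\mathcal A$. This amounts to minimizing, for $k=1,2,\dots$ in turn, the sum of the $k$ largest excesses, which equals
$$\min_\tau\Bigl(k\tau+\sum_{A\in\mathcal A}(e(x,A)-\tau)^+\Bigr).$$
It is thus a lexicographic linear program of polynomial size, and can be solved in polynomial time.

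We claim that $x$ is the nucleolus $\nu$. Otherwise, the family $\mathcal D=\{S:x(S)\ne\nu(S)\}$ is non-empty. For $y$ in the core, let $\theta(y)=\max_{S\in\mathcal D}e(y,S)$. The representation (1) of any $S\in\mathcal D$ contains some $A_j\in\mathcal D$. All excesses at $y$ are non-positive, so (2) yields $e(y,S)\le e(y,A_j)$. Hence $\theta(y)$ is attained in $\mathcal A\cap\mathcal D$.

Let $z=(x+\nu)/2$. Coalitions outside $\mathcal D$ have the same excess at $x$, $\nu$ and $z$, so they do not affect lexicographic comparisons among these points. The choice of $x$ therefore gives $\theta(x)\le\theta(\nu)$. For each $S\in\mathcal D$, the excess $e(z,S)$ is then the average of two distinct numbers that are at most $\theta(\nu)$. So $\theta(z)<\theta(\nu)$, contradicting the definition of $\nu$. ∎

**Theorem 1.** *If $v$ conforms to a connected graph $G$, then the sides of the bonds of $G$ form a complete family for $v$.*

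*Proof.* Let $S$ be proper and connected. The components of $G[N\setminus S]$ are sides of bonds, and no edge joins two of them. By Lemmas 2 and 3, their union is generated in $v^\circ$, and so $S$ is generated in $v$. Thus every connected coalition is generated. An arbitrary coalition is the union of its components, so it is generated by the same two lemmas. ∎

**Example 1.** Let $G$ be a tree, and let $A_e$ be one of the two components left by deleting the edge $e$. Subject to $x(N)=v(N)$, the $n-1$ numbers $x(A_e)$ can be chosen freely and determine $x$. In these coordinates the core is the box
$$v(A_e)\le x(A_e)\le v(N)-v(N\setminus A_e)\qquad\text{for all }e.$$
If the box is non-empty, the nucleolus is its center.

## 4 Complexity of the Core on a Given Graph

Listing the bonds and applying Theorem 1 and Lemma 4 gives our first algorithm.

**Theorem 2.** *Given a connected graph $G$ and oracle access to a game that conforms to $G$, all core problems can be solved with $2\beta(G)+1$ queries in time $\mathrm{poly}(n,\beta(G))$.*

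We will now show that this is nearly optimal on every graph. Call a game *peaked at* a proper coalition $B$ if $v(N)=0$, $v(B)=1$, and $v(S)\le-1$ for every other proper $S$.

**Lemma 5.** *Let $\mathcal C$ be a class of games containing a game $v_0$ with the zero vector in its core. Let $\mathcal F_1,\dots,\mathcal F_q$ be pairwise disjoint families of coalitions. A $j$-variant is a game in $\mathcal C$ that differs from $v_0$ only on $\mathcal F_j$.*

1. *If for each $j$ some $j$-variant has an empty core, then Non-emptiness and Membership require $q/3$ queries on $\mathcal C$.*
2. *If for each $j$ there are two $j$-variants peaked at complementary coalitions, then Find and Nucleolus require $q/6$ queries on $\mathcal C$.*

*Proof.* Run an algorithm that makes at most $\ell$ queries on $v_0$. For some $j$, it queries a member of $\mathcal F_j$ with probability at most $\ell/q$. Unless it does so, it behaves identically on $v_0$ and on every $j$-variant.

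In (1), the correct answers differ, where for Membership we test the zero vector. Hence $\ell/q\ge1/3$.

In (2), the core of a game peaked at $B$ contains $\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}}$ for $i\in B$ and $i'\notin B$. All its elements satisfy $x(B)\ge1$. For a game peaked at $N\setminus B$, they satisfy $x(B)\le-1$. The two variants thus have non-empty disjoint cores, and the output on $v_0$ lies in one of these cores with probability at most $1/2$. Hence $1/2+\ell/q\ge2/3$. An algorithm for Nucleolus also solves Find. ∎

We need a game in which many bonds can be tight at once, and in which their values can be changed without creating new positive dependencies. Fix a connected graph $G$ with $n\ge3$, and positive integer weights $w_i$ with $w(N)=2W$ for an integer $W<n$. Let $\mathcal B$ be the family of all sides of bonds that have weight $W$. It is closed under complementation.

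Call $f:2^N\to\{-1,0,1\}$ *admissible* if it vanishes outside $\mathcal B$ and satisfies $f(B)+f(N\setminus B)\le0$ for all $B$. Let $\kappa(X)$ be the number of components of $G[X]$, with $\kappa(\emptyset)=0$, and put $L=n^3+3$. For admissible $f$, define
$$g(S)=-L\,(W-w(S))^+-(w(S)-W)^2-W^2\bigl(\kappa(N\setminus S)-1\bigr)+f(S)$$
and
$$v_f(S)=\sum_{K\text{ a component of }G[S]}g(K).$$

**Lemma 6.** *The game $v_f$ is superadditive, and its supermodular dependency graph is $G$. Moreover, $v_f(N)=0$, $v_f(B)=f(B)$ for $B\in\mathcal B$, and $v_f(S)\le-1$ for every other proper $S$.*

*Proof.* *Values.* We have $g(N)=-W^2+W^2=0$. For a proper coalition, the first three terms of $g$ are non-positive integers. If the coalition is connected, they all vanish exactly when it belongs to $\mathcal B$. A disconnected coalition has weight less than $2W$, so at most one of its components has weight at least $W$. Such a component contributes at most $1$, and every other component contributes at most $-L$. This proves the claims about values.

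*Superadditivity.* Let $S,T$ be disjoint and non-empty. If $S\cup T=N$, then
$$g(S)+g(T)\le f(S)+f(T)\le0=g(N).$$
Otherwise, we may assume that $w(T)\le W-1$. Since $(W-w(S))^+\ge(W-w(S\cup T))^+$, the first term of $g$ contributes at least $L$ to $g(S\cup T)-g(S)-g(T)$. The remaining terms sum to at least $-nW^2-1\ge-n^3$ at $S\cup T$, and to at most $1$ at each of $S$ and $T$. Therefore
$$g(S\cup T)\ge g(S)+g(T),\quad\text{with strict inequality if }S\cup T\ne N.\tag{3}$$
Each component of $G[S\cup T]$ is a disjoint union of components of $G[S]$ and $G[T]$. So (3) implies that $v_f$ is superadditive. It also gives $v_f(C)\le g(C)$ for all non-empty $C$, and $\Delta_{ij}v_f(\emptyset)>0$ for every edge $ij$ of $G$.

*The function $g$ conforms to $G$.* Let $i,j$ be non-adjacent. We bound the contribution of each term to $\Delta_{ij}g(S)$.

- The first term is concave in $w(S)$, so it contributes at most $0$.
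- The second contributes $-2w_iw_j\le-2$.
- For the third, $\kappa(X\cup\{i\})-\kappa(X)$ is one minus the number of components of $G[X]$ containing a neighbor of $i$. Adding $j$ to $X$ can only merge these components. Hence $\Delta_{ij}\kappa\ge0$, and the term contributes at most $0$.
- At most two of the four coalitions in $\Delta_{ij}f(S)$ have weight $W$, so the last term contributes at most $2$.

Thus $\Delta_{ij}g(S)\le0$.

*The game $v_f$ conforms to $G$.* Again let $i,j$ be non-adjacent. If they lie in different components of $G[S\cup\{i,j\}]$, then $\Delta_{ij}v_f(S)=0$. Otherwise, the union $C$ of the components of $G[S]$ adjacent to both of them is non-empty. Let $A$ consist of $i$ and the components of $G[S]$ adjacent to $i$ but not to $j$. Define $B$ symmetrically. No edge joins $A$ and $B$. Cancelling common terms gives
$$\Delta_{ij}v_f(S)=g(A\cup B\cup C)-g(A\cup C)-g(B\cup C)+v_f(C).$$
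This is non-positive, by $v_f(C)\le g(C)$ and Lemma 2. ∎

**Theorem 3.** *For every connected graph $G$ on $n$ vertices, each core problem requires at least $\beta(G)/(3n^2)-n$ queries. This holds even if $G$ is given and the game is monotone and superadditive with $G_v^+=G$.*

*Proof.* The bound is vacuous for $n=2$, so let $n\ge3$. Every bond has a side of size at most $n/2$. Hence there are a player $a$ and an integer $s\le n/2$ such that at least $2\beta(G)/n^2$ bonds have a side of size $s$ containing $a$. Give $a$ weight $n-2s+1$, and give every other player weight $1$. Then $W=n-s$, and all these sides have weight $W$. So $\mathcal B$ consists of $q\ge2\beta(G)/n^2$ complementary pairs $\{B_j,N\setminus B_j\}$.

Let $\mathcal F_j$ be the family of coalitions that have $B_j$ or $N\setminus B_j$ as a component. These families are disjoint, since a coalition with two components of weight $W$ would equal $N$, which is connected. Changing $f$ on the $j$th pair changes $v_f$ only on $\mathcal F_j$.

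For Find and Nucleolus, let $v_0=v_f$ with $f=-1$ on $\mathcal B$. Raising either $f(B_j)$ or $f(N\setminus B_j)$ to $1$ preserves admissibility and gives a peaked game. By Lemma 5, $q/6$ queries are needed.

For the other two problems, consider the vectors $z_j=\mathbf 1_{B_j}-\frac12\mathbf 1_N$. Repeatedly remove a minimal linearly dependent subset of them, until the remaining vectors are independent. This puts at least $q-n$ indices into disjoint groups. Each group $J$ satisfies a relation $\sum_{j\in J}\lambda_jz_j=0$ with all $\lambda_j\ne0$. Exchanging the names of $B_j$ and $N\setminus B_j$ negates $z_j$, so we may assume that all $\lambda_j$ are positive.

Now let $v_0=v_f$ with $f(B_j)=0$ and $f(N\setminus B_j)=-1$ for all $j$. Its core contains the zero vector. Take an index $k$ in a group $J$, and raise $f(B_k)$ to $1$. This preserves admissibility. A core element of the new game would have $x(N)=0$, and hence
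$$0=\sum_{j\in J}\lambda_jx(B_j)\ge\lambda_k>0.$$
So the new core is empty, and Lemma 5 shows that $(q-n)/3$ queries are needed.

Both bounds are at least $\beta(G)/(3n^2)-n$. Finally, add $M|S|$ to the value of each coalition $S$ in all these games, where $M$ is large enough to make all singleton values non-negative. This translates the cores and preserves both superadditivity and the graph. The resulting games are monotone. ∎

**Corollary 1.** *Let $\mathcal G$ be any class of connected graphs. Consider games given by a value oracle together with a graph in $\mathcal G$ to which they conform. Each core problem can be solved in polynomial time if and only if $\beta$ is polynomially bounded on $\mathcal G$.*

## 5 Computing the Core without the Graph

We now turn to algorithms that are not given the graph. They cannot begin by constructing it, however sparse it is.

**Example 2.** Let $v(S)$ be minus the number of pairs contained in $S$ other than $\{1,2\}$. Then $G_v^+$ has no edges. Adding $1$ to the value of any one coalition containing $\{1,2\}$ creates the edge $\{1,2\}$ and no other edge. Detecting this single edge takes $\Omega(2^n)$ queries.

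Instead, we maintain a graph $H$ on $N$ consisting of the positive dependencies found so far. We will show that either the bonds of $H$ already determine the core, or one of a short list of tests reveals a new edge. Fix integers $b\ge1$ and $t\ge2$.

**Definition 2.** A *shore* of $H$ is a component of $H$ or a side of a bond of a component of $H$. The family $\mathcal A(H)$ consists of the shores and their complements in $N$.

A *seed* is a coalition of one of two kinds:

1. a side of a bond of a component of $H+F$, where $F$ is any set of at most $40t$ additional edges and that component has at most $b$ bonds;
2. a symmetric difference of at most $14$ shores.

A *test* is a pair $(A,B)$ of disjoint coalitions with no edge of $H$ between them, formed as follows. Choose a seed $U$, and list the components of $H$ and of $H[U]$. Then $A$ is one set from this list, and $B$ is a union of at most $t+4$ sets from it.

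The empty set is a seed of the second kind. Note that the tests depend only on $H$, $b$ and $t$.

**Lemma 7.** *Let $v$ conform to a connected graph $G$ that has at most $b$ bonds and no $K_{2,t+1}$ minor. Let $H$ be a subgraph of $G$ with vertex set $N$. If $\mathcal A(H)$ is not complete for $v$, then some test $(A,B)$ satisfies $\sigma_v(A,B)>0$ or $\sigma_{v^\circ}(A,B)>0$.*

*Proof.* Call a coalition *bad* in a game if $\mathcal A(H)$ does not generate it in that game. Let $\delta(S)$ be the number of edges of $H$ between $S$ and $N\setminus S$.

*Choosing a bad coalition.* Take $S$ bad in $v$ with $\delta(S)$ minimum, and let $T=N\setminus S$. By Lemma 3, $T$ minimizes $\delta$ among the coalitions that are bad in $v^\circ$.

Call the components of $H[S]$ and of $H[T]$ *pieces*. A piece is *whole* if it is a component of $H$, and *partial* otherwise. Each partial piece has an edge of $H$ to a partial piece on the other side. Removing pieces from $S$ or from $T$ lowers $\delta$ if one of them is partial, and leaves $\delta$ unchanged otherwise.

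By exchanging $(S,v)$ with $(T,v^\circ)$ if necessary, we may assume that $S$ has $m$ partial pieces and $T$ has at most $m$. Then, as long as $S$ stays bad after moving some non-empty set of its whole pieces to $T$, make such a move. This changes neither $\delta(S)$ nor the partial pieces.

Now no coalition obtained from $S$ by removing one or more pieces is bad. By Lemma 3,
$$\sigma_v(A,S\setminus A)>0\quad\text{whenever $A$ is the union of some, but not all, pieces of $S$.}\tag{4}$$

The coalition $S$ has at least two pieces. Indeed, it is non-empty, and a single whole piece is a shore. If $S$ were a single partial piece, then $T$ would have exactly one partial piece. The two would form a bond of a component of $H$, so $S$ would again be a shore.

*The graph of pieces.* Let $\Gamma$ be the graph on the pieces of $S$ in which two pieces are adjacent if an edge of $G$ joins them. By (4) and Lemma 2, $\Gamma$ is connected, and hence so is $G[S]$. Since $\Gamma$ is a minor of $G$, each of its non-empty subgraphs has a vertex of degree at most $t+1$.

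For a piece $P$ of $S$, let $B_P$ be the union of its neighbors in $\Gamma$. No edge of $G$ joins $P$ to $S\setminus(P\cup B_P)$, so Lemma 2 and (4) give
$$\sigma_v(P,B_P)\ge\sigma_v(P,S\setminus P)>0.$$
No edge of $H$ joins $P$ to $B_P$. It therefore suffices to find a piece $P$ such that $(P,B_P)$ is a test. If $m=0$, any piece of minimum degree in $\Gamma$ will do, with the empty seed. Assume from now on that $m\ge1$.

All partial pieces of $T$ lie in one component $C$ of $G[T]$. Otherwise, some component $C'$ of $G[T]$ contains some but not all of them. Both $C'$ and $T\setminus C'$ then have smaller $\delta$ than $T$, so they are generated in $v^\circ$. By Lemmas 2 and 3, so is $T$, a contradiction. It follows that every partial piece of $S$ is adjacent to the connected set $C$.

*Case 1: $m\le20t$.* Let $S_1$ and $T_1$ be the unions of the partial pieces of $S$ and of $T$. We show that $S_1$ is a seed.

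In $G$, contract each component of $G[S\setminus S_1]$ into one of its neighbors in $S_1$. Likewise, contract each component of $G[C\setminus T_1]$ into one of its neighbors in $T_1$. Delete $T\setminus C$. The result is a minor $G'$ of $G$ on $S_1\cup T_1$. It contains $H[S_1\cup T_1]$, and both $S_1$ and $T_1$ are connected in it.

Choose at most $m-1$ edges of $G'[S_1]$ that connect the pieces in $S_1$, and do the same for $T_1$. Let $F$ be the set of chosen edges, so $|F|\le40t$. Since $S_1\cup T_1$ is a union of components of $H$, it is a component of $H+F$, and $\{S_1,T_1\}$ is one of its bonds. This component is a connected minor of $G$, so it has at most $b$ bonds by Lemma 1.

Hence $S_1$ is a seed. Every piece of $S$ is a component of $H$ or of $H[S_1]$. So a piece $P$ of minimum degree in $\Gamma$ gives a test $(P,B_P)$.

*Case 2: $m>20t$.* We show that most partial pieces lie on long paths, and that three consecutive ones form a seed.

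Define a graph $\Lambda$ on the partial pieces of $S$. Two of them are adjacent if they are joined by a path in $\Gamma$ whose interior vertices, if any, are whole pieces. This graph is connected.

Every spanning tree of $\Lambda$ has at most $t$ leaves. To see this, let $X$ be the union of its non-leaf pieces and of the whole pieces on paths that realize its edges. Then $X$ is connected in $G$, and each leaf is adjacent to both $X$ and $C$. A tree with $t+1$ or more leaves would thus give a $K_{2,t+1}$ minor.

Fix a spanning tree of $\Lambda$ with as many leaves as possible. Call a vertex *special* if its degree in the tree is not $2$. Call it *remote* if its distance in the tree from every special vertex is at least $3$. There are fewer than $2t$ special vertices, and they divide the tree into fewer than $2t$ paths. Each path has at most four interior vertices that are not remote. So more than $m-10t>m/2$ vertices are remote.

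A remote vertex $P$ has no neighbors in $\Lambda$ other than its two neighbors in the tree. Suppose that $PR$ is a non-tree edge, and let the tree path from $P$ to $R$ begin with $P,P',P''$. These three vertices have tree degree $2$.

- If $R$ is not a leaf, replace $PP'$ by $PR$. This creates the leaf $P'$ and destroys none.
- If $R$ is a leaf, replace $P'P''$ by $PR$. This creates the leaves $P'$ and $P''$ and destroys only $R$.

Either way we obtain a spanning tree with more leaves, a contradiction.

For a partial piece $P$ of $S$, let $K$ be the component of $H$ containing it, and let $\rho(P)$ be the number of components of $H[K\setminus P]$. These components are shores by Lemma 1, and so is $K$. Thus $P$ is a symmetric difference of $\rho(P)+1$ shores. We claim that
$$\sum_{P\text{ a partial piece of }S}\rho(P)<2m.\tag{5}$$
Consider the bipartite graph on the partial pieces of $S$ and of $T$, with adjacency given by $H$, and take a spanning tree of each of its components. The resulting forest has fewer than $2m$ edges, each with exactly one end among the pieces of $S$. Deleting $P$ from its tree leaves subtrees that together cover $K\setminus P$, and each subtree covers a set that is connected in $H$. So $\rho(P)$ is at most the degree of $P$ in the forest, which proves (5).

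For each remote vertex, consider the triple formed by it and its two neighbors in $\Lambda$. All members of these triples have tree degree $2$, so each piece lies in at most three triples. By (5), the total $\rho$-value of all the triples is less than $6m$. There are more than $m/2$ triples, so the triple of some remote vertex $P$ has $\rho$-value at most $11$. Its union $U$ is a symmetric difference of at most $14$ shores, and hence a seed. The components of $H[U]$ are the three pieces of the triple.

If $P$ has no whole neighbor in $\Gamma$, then all its neighbors lie in the triple, and $(P,B_P)$ is a test. Otherwise, consider the subgraph of $\Gamma$ induced by the whole pieces, and let $\Gamma'$ be a component of it that is adjacent to $P$. By the definition of $\Lambda$, every partial piece adjacent to $\Gamma'$ belongs to the triple. Choose a piece $P^*$ of degree at most $t+1$ within $\Gamma'$. Its neighbors in $\Gamma$ are at most $t+1$ components of $H$ and at most three components of $H[U]$. So $(P^*,B_{P^*})$ is a test. ∎

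We can now prove our main algorithmic result.

**Theorem 4.** *Suppose that $v$ conforms to an unknown connected graph with at most $b$ bonds and no $K_{2,t+1}$ minor, where $t\ge2$. Given $b$, $t$ and oracle access to $v$, all core problems can be solved in time $b^{O(1)}n^{O(t)}$. Given only the bound $b\ge2$, they can be solved in time $n^{O(\log b)}$.*

*Proof.* Start with the edgeless graph $H$. In each round, evaluate $\sigma_v$ and $\sigma_{v^\circ}$ on all tests. If a value is positive, use Lemma 2 to find an edge of $G_v^+=G_{v^\circ}^+$ between the two coalitions, add it to $H$, and begin a new round. This edge is new, by the definition of a test. So there are at most $n^2$ rounds, and $H$ is always a subgraph of the unknown graph. When no value is positive, $\mathcal A(H)$ is complete by Lemma 7, and we apply Lemma 4.

By Lemma 1, each component of $H$ has at most $b$ bonds. Hence there are at most $n(2b+1)$ shores, and we can list the shores and the seeds of the second kind in time $\mathrm{poly}(n,b)$. For seeds of the first kind, we try all $n^{O(t)}$ sets $F$ and list the bonds of each component of $H+F$, abandoning a component once it has yielded more than $b$ bonds. Each seed gives at most $(2n+1)^{t+5}$ tests. The first time bound follows.

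For the second, Lemma 1 allows us to take $t=\max\{2,\lfloor\log_2b\rfloor\}$. ∎

The factor $n^{O(t)}$ is absent from Theorem 2. We show next that it is a real cost of not knowing the graph.

**Theorem 5.** *Let $2\le t\le n-1$. On games that conform to an unknown connected graph with at most $2^t+n$ bonds and no $K_{2,t+1}$ minor, each core problem requires at least $\frac16\binom{n-1}{t}$ queries.*

*Proof.* Fix a player $c$. For each $Y\subseteq N\setminus\{c\}$ of size $t$, let $G_Y$ be the spanning star centered at $c$ together with a clique on $Y$. Its blocks are one copy of $K_{t+1}$ and $n-1-t$ single edges. It therefore has fewer than $2^t+n$ bonds and no $K_{2,t+1}$ minor.

For a coalition $S$, let $\widehat S$ be whichever of $S$ and $N\setminus S$ avoids $c$. Define
$$v_0(S)=-\psi(|\widehat S|),\qquad\text{where }\psi(y)=y+t\bigl((y-t)^+\bigr)^2.$$
Then $v_0(\emptyset)=v_0(N)=0$, and every proper coalition has value at most $-1$. Obtain three variants by raising the value of $Y$, of $N\setminus Y$, or of both, from $-t$ to $1$. The first two variants are peaked, and the third has an empty core.

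We check that $v_0$ and these variants conform to $G_Y$. Let $i,j$ be non-adjacent in $G_Y$. The four coalitions in a second difference $\Delta_{ij}$ either all contain $c$ or all avoid it, so at most one of them has been raised. Their images under $S\mapsto\widehat S$ are $Z$, $Z\cup\{i\}$, $Z\cup\{j\}$ and $Z\cup\{i,j\}$ for some $Z$.

The second difference of $v_0$ is non-positive because $\psi$ is convex. A raise with $Y=Z\cup\{i\}$ or $Y=Z\cup\{j\}$ only lowers it. The case $Y=Z\cup\{i,j\}$ cannot occur, as $i$ and $j$ are non-adjacent. If $Y=Z$, the second difference is $-2t$ before the raise, and at most $-2t+t+1\le0$ after it.

Now apply Lemma 5 to the $\binom{n-1}{t}$ families $\{Y,N\setminus Y\}$. ∎

Taking $t=\lfloor\log_2n\rfloor$ in Theorem 5 shows that an unknown graph with at most $2n$ bonds forces $n^{\Omega(\log n)}$ queries. This matches Theorem 4. We end with the consequences for the supermodular degree.

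**Corollary 2.** *With oracle access alone, all core problems can be solved in polynomial time for games whose supermodular dependency graph is outerplanar. This includes all games of supermodular degree at most $2$. For supermodular degree $3$, each core problem requires $2^{\Omega(n)}$ queries, even if the game is monotone and superadditive and its graph is given, planar and of treewidth $2$.*

*Proof.* Graphs of maximum degree at most $2$ are outerplanar, and connecting components by bridges preserves outerplanarity. A connected outerplanar graph has no $K_{2,3}$ minor. Draw it with its vertices on a circle and its edges as non-crossing chords. Two disjoint connected sets cannot interleave on the circle, so the sides of every bond are arcs. There are thus at most $\binom n2$ bonds, and Theorem 4 applies with $t=2$ and $b=n^2$.

For the lower bound, take two disjoint paths with $k$ vertices each. For each $i$, add a new vertex adjacent to the $i$th vertex of both paths. For $k\ge3$, this subdivided ladder is planar and has $n=3k$ vertices, maximum degree $3$ and treewidth $2$. Contracting the two paths gives $K_{2,k}$, so it has at least $2^{n/3}$ bonds. Apply Theorem 3. ∎

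## 6 Conclusions

For a given connected supermodular dependency graph, the number of bonds determines the query complexity of the core problems up to polynomial factors. If the graph is unknown but has at most $b$ bonds and no $K_{2,t+1}$ minor, time $b^{O(1)}n^{O(t)}$ suffices, and the linear exponent is necessary.

Our results cover the nucleolus, and hence an element of the least core, only when the core is non-empty. Bonds do not govern the least core in general. Let $n\ge3$ be odd, set $v(S)=0$ if $c\notin S$, and set $v(X\cup\{c\})=|X|(n-1-|X|)$ for $X\subseteq N\setminus\{c\}$. This game conforms to a star, and its only imputation is the zero vector. Both properties survive adding $1$ to $v(X\cup\{c\})$ for one set $X$ of size $(n-1)/2$, but the largest excess changes. So computing the value of the least core takes exponentially many queries even on stars.

It remains open which graphs make the least core tractable for superadditive games, and whether the lower bound of Theorem 5 holds for such games.

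## References

- Ausubel, L. M., and Milgrom, P. R. 2002. Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1).
- Bando, K.; Hirai, T.; Imamura, K.; and Mizutani, R. 2026. Cores of 3-distant convex games. arXiv:2611.07572.
- Chalkiadakis, G.; Greco, G.; and Markakis, E. 2016. Characteristic function games with restricted agent interactions: Core-stability and coalition structures. *Artificial Intelligence* 232.
- Chudnovsky, M.; Reed, B.; and Seymour, P. 2011. The edge-density for $K_{2,t}$ minors. *Journal of Combinatorial Theory, Series B* 101(1).
- Deng, X., and Papadimitriou, C. H. 1994. On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19(2).
- Feige, U., and Izsak, R. 2013. Welfare maximization and the supermodular degree. In *ITCS*.
- Grabisch, M., and Tiwary, H. R. 2026. Polyhedral methods for cooperative games: Small lifts and hard faces. arXiv:2609.24593.
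- Granot, D.; Granot, F.; and Zhu, W. R. 1998. Characterization sets for the nucleolus. *International Journal of Game Theory* 27.
- Greco, G.; Malizia, E.; Palopoli, L.; and Scarcello, F. 2011. On the complexity of core, kernel, and bargaining set. *Artificial Intelligence* 175.
- Huberman, G. 1980. The nucleolus and the essential coalitions. In *Analysis and Optimization of Systems*. Springer.
- Ieong, S., and Shoham, Y. 2005. Marginal contribution nets: A compact representation scheme for coalitional games. In *EC*.
- Igarashi, A.; Izsak, R.; and Elkind, E. 2018. Cooperative games with bounded dependency degree. In *AAAI*. arXiv:1711.07310.
- Muto, S.; Nakayama, M.; Potters, J.; and Tijs, S. 1988. On big boss games. *The Economic Studies Quarterly* 39.
- Myerson, R. B. 1977. Graphs and cooperation in games. *Mathematics of Operations Research* 2(3).
- Reijnierse, H., and Potters, J. 1998. The B-nucleolus of TU-games. *Games and Economic Behavior* 24.
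- Schmeidler, D. 1969. The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics* 17(6).
- Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.
- Solymosi, T., and Sziklai, B. 2016. Characterization sets for the nucleolus in balanced games. *Operations Research Letters* 44(4).
- Tsukiyama, S.; Shirakawa, I.; Ozaki, H.; and Ariyoshi, H. 1980. An algorithm to enumerate all cutsets of a graph in linear time per cutset. *Journal of the ACM* 27(4).
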